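\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Fluctuations of Deep Feature-Learning Networks:\\ A Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

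\begin{document}
\maketitle

\begin{abstract}
We prove a functional central limit theorem for neural networks with any fixed number of nonlinear hidden layers, trained by stochastic gradient descent in the maximal update scaling. The width $N$ and the number of iterations tend to infinity at the same rate. Outputs, kernels and empirical measures of the hidden units fluctuate at order $N^{-1/2}$ around a deterministic limit. The fluctuations converge to a continuous Gaussian process, to which the initialization and the data contribute independently. The bias is $O(N^{-1+\epsilon})$ and the error of the Gaussian approximation is $O(N^{-1/2+\epsilon})$. For the unmodified algorithm the theorem holds up to the time $T^*>0$ at which the backpropagated signals first lose their exponential moments. If these signals are clipped at any finite level, it holds on every time interval. The proof interpolates between one wide network and an ensemble of narrower ones.
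\end{abstract}

\section{Introduction}

Infinite-width limits are a basic tool in the study of neural networks, and their value depends on how far a finite network is from its limit. For one hidden layer, laws of large numbers were obtained in \cite{CB,MMN,RVE,SSLLN}. Sirignano and Spiliopoulos \cite{SSCLT} proved a central limit theorem (CLT) when the number of hidden units and the number of stochastic gradient descent (SGD) steps grow together; see \cite{CRBV,DGMN,GGK} for later developments. This paper proves a CLT in the same joint limit for deep networks whose hidden matrices have the usual initial variance $1/N$ and in which every layer learns.

Limits and fluctuations are known for some multilayer models, namely networks with all layers normalized by $1/N$ \cite{SSDeep,PN} and compositions of many random blocks \cite{Comp}. The networks considered here are of a different kind. Each hidden matrix acts through sums of size $N^{-1/2}\sum_j$, and both the matrix and its transpose are reused at every step. The units therefore do not interact through their empirical measure alone. There is no closed equation for that measure which could be linearized as in \cite{SSCLT}.

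This scaling is the maximal update parametrization of Yang and Hu \cite{YH}, who computed its limit for a fixed number of steps. Bordelon and Pehlevan derived the continuous-time limit \cite{BP1} and predicted Gaussian fluctuations and a bias of order $1/N$ \cite{BP2}, using formal path integrals. Rigorous results on the limit include \cite{CCFF} for linear networks and \cite{MUL}, which constructs the mean-field dynamics and couples finite networks to it. For tensor programs, which express a fixed finite computation, there are quantitative limit theorems \cite{AMT,Back} and a second-order master theorem \cite{WBGMW}. The length of a program is fixed before $N\to\infty$, so these theorems do not apply to order $N$ steps. To our knowledge, no CLT was available for deep nonlinear networks in this scaling with a number of steps that grows with the width.

Our proof compares finite networks with each other. We show that a network of width $qn$ has almost the same mean and variance as the average of $q$ independent networks of width $n$, with an error that does not depend on the number of steps. This forces the rescaled variance to converge, and it forces the mean to converge faster than $N^{-1/2}$. The main technical step is to show that no single unit influences an observable by much more than $1/N$.

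Several tools come from elsewhere. Interpolation between a system and its independent parts is due to Guerra and Toninelli \cite{GT}. Deleting a site and isolating a response term is the cavity method; see \cite{BHX,CCM} for rigorous treatments of such terms in iterative algorithms, and \cite{BZ} for the use of the Gaussian divergence. Normality with respect to the initialization comes from the second-order Poincar\'e inequality \cite{Ch,NPR}. The data are handled by Lindeberg's replacement method and Hoeffding's decomposition.

Consider the network with $L$ hidden layers of width $N$,
\begin{equation}\label{eq:net}
h^1=wx,\qquad h^l=W^l\sigma(h^{l-1})\quad(2\le l\le L),\qquad g^N_\theta(x)=\frac1N\sum_{i=1}^Nc^i\sigma(h^{L,i}).
\end{equation}
Here $x\in\R^d$, and $\theta$ consists of $w\in\R^{N\times d}$, $W^l\in\R^{N\times N}$ and $c\in\R^N$. Functions of vectors and products of vectors are taken entrywise. The backpropagated signals are
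\begin{equation}\label{eq:back}
z^L=c,\qquad \delta^l=\sigma'(h^l)z^l,\qquad z^{l-1}=\chi_R\big((W^l)^\top\delta^l\big).
\end{equation}
Ordinary backpropagation is the case $R=\infty$, with $\chi_\infty(u)=u$. We also allow the signals to be clipped, as for example in \cite{Graves}. For $1\le R<\infty$ we set $\chi_R(u)=R\chi(u/R)$, where $\chi\in C_b^\infty(\R)$ is odd, $0\le\chi'\le1$, $|\chi|\le2$, and $\chi(u)=u$ on $[-1,1]$.

Let $h_k^l,z_k^l,\delta_k^l$ be computed from the parameters $\theta_k$ and the input $x_k$, and let $r_k=y_k-g^N_{\theta_k}(x_k)$. The training algorithm is
\begin{equation}\label{eq:sgd}
\begin{gathered}
c_{k+1}=c_k+\frac{\alpha}{N}r_k\sigma(h_k^L),\qquad
w_{k+1}=w_k+\frac{\kappa\alpha}{N}r_k\delta_k^1x_k^\top,\\
W^l_{k+1}=W^l_k+\frac{\kappa\alpha}{N^2}r_k\delta_k^l\sigma(h_k^{l-1})^\top .
\end{gathered}
\end{equation}
The learning rate $\alpha>0$ and the relative rate $\kappa\in(0,1]$ of the hidden layers do not depend on $N$. For $R=\infty$ and $\kappa=1$, this is SGD with learning rate $\alpha$ for the loss $\frac12(y-g_\theta^N(x))^2$ in the variables $(c,w,\sqrt NW^l)$. If also $L=1$, it is the algorithm of \cite{SSCLT}.

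\begin{assumption}\label{A}
The following conditions hold.
\begin{itemize}
\item The function $\sigma$ and all of its derivatives are bounded.
\item The samples $Z_k=(x_k,y_k)$ are i.i.d.\ and independent of $\theta_0$. Their law $\pi$ has compact support.
\item The entries of $w_0$, of $\sqrt NW_0^2,\dots,\sqrt NW_0^L$ and of a vector $\Gamma^c$ are independent standard normal variables, and $c_0=c_*(\Gamma^c)$ for some $c_*\in C_b^\infty(\R)$.
\end{itemize}
\end{assumption}

The last condition includes uniform and zero initial output weights.

Fix a finite set $\mathcal X_0\subset\R^d$ of test inputs. The empirical measure $\mu_t^{l,N}$ of layer $l$ is given by
\[
\la f,\mu_t^{l,N}\ra=\frac1N\sum_{i=1}^Nf\Big(\big(h^{l,i}(x),z^{l,i}(x)\big)_{x\in\mathcal X_0}\Big),\qquad\text{evaluated at }\theta_{\floor{Nt}}.
\]
A \emph{test function} is a smooth function $f(h,z)$ such that $f$ and each of its derivatives are bounded by a polynomial in $|z|$, uniformly in $h$. The network output is of this form. So are the feature kernels $N^{-1}\sigma(h^l(x))\cdot\sigma(h^l(x'))$ and the gradient kernels $N^{-1}\delta^l(x)\cdot\delta^l(x')$, from which the tangent kernel is built.

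\subsection{Time Horizon and Law of Large Numbers}

The vector field in \eqref{eq:sgd} is not Lipschitz uniformly in $N$ when $R=\infty$, because its derivative contains the unbounded factor $\sigma''(h^l)z^l$. Let $T^*$ be the supremum of all $T$ such that, for every $\lambda>0$,
\begin{equation}\label{eq:Tstar}
\max_{k<\floor{NT}}\ \frac1N\sum_{i=1}^N\sum_{l=1}^L\cosh(\lambda z_k^{l,i})\quad\text{is bounded in probability as }N\to\infty .
\end{equation}
This condition involves only quantities that are computed during training.

\begin{theorem}\label{T:horizon}
Let Assumption \ref{A} hold. If $R<\infty$, then $T^*=\infty$. If $R=\infty$, then $T^*>0$, and $T^*\to\infty$ as $\kappa\to0$. Moreover, for $T<T^*$ and $p<\infty$ there is a constant $C$ such that, with probability at least $1-CN^{-p}$,
\[
|z^{l,i}(x)|\le C\sqrt{\log N}\qquad\text{at }\theta_k,\quad\text{for all }l,\ i,\ k\le NT\text{ and }x\in\mathcal X_0\cup\{x_k\}.
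\]
\end{theorem}

\begin{theorem}\label{T:LLN}
Let Assumption \ref{A} hold, let $R\in[1,\infty]$, and let $T<T^*$. There are deterministic probability measures $\bar\mu_t^l$ such that, for every test function $f$ and every $\epsilon>0$,
\[
\sup_{t\le T}\Big|\E\la f,\mu_t^{l,N}\ra-\la f,\bar\mu_t^l\ra\Big|\le CN^{-1+\epsilon}.
\]
\end{theorem}

The point of Theorem \ref{T:LLN} is its rate. An error of order $N^{-1/2}$ would not allow the CLT to be centered at $\bar\mu$.

\subsection{Main Result: A Central Limit Theorem}

The fluctuation process of layer $l$ is
\[
\eta_t^{l,N}=\sqrt N\big(\mu_t^{l,N}-\bar\mu_t^l\big).
\]
Its finite-dimensional distributions are described by finite sums
\begin{equation}\label{eq:F}
F^N=\sum_a\la f_a,\mu_{t_a}^{l_a,N}\ra,\qquad \bar F=\sum_a\la f_a,\bar\mu_{t_a}^{l_a}\ra,\qquad t_a\in[0,T].
\end{equation}
The variance due to the initialization, and the influence of the sample used at time $s$, are
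\[
v_N=N\Var\big(\E[F^N\mid\theta_0]\big),\qquad
\psi_N(s,x,y)=N\Big(\E\big[F^N\mid Z_{\floor{Ns}}=(x,y)\big]-\E F^N\Big).
\]
Throughout, $\mathcal N$ is a standard normal variable.

\begin{theorem}\label{T:CLT}
Let Assumption \ref{A} hold, let $R\in[1,\infty]$, and let $T<T^*$.
\begin{enumerate}
\item[(i)] For any finite family of test functions $f_a$ and layers $l_a$, the processes $\la f_a,\eta_t^{l_a,N}\ra$, $t\in[0,T]$, converge jointly in distribution in the Skorokhod space. The limit is a mean-zero Gaussian process with continuous paths.
\item[(ii)] For $F^N$ as in \eqref{eq:F}, $v_N$ converges to a number $v$ and $\psi_N$ converges in $L^2(ds\otimes\pi)$ to a function $\psi$. The limiting variance is
\begin{equation}\label{eq:V}
V=v+\int_0^T\!\!\int\psi(s,x,y)^2\,\pi(dx,dy)\,ds .
\end{equation}
For every $\epsilon>0$, and every $\Phi$ whose first three derivatives are bounded by one,
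\begin{equation}\label{eq:rate}
\big|N\Var F^N-V\big|+\Big|\E\Phi\big(\sqrt N(F^N-\bar F)\big)-\E\Phi\big(\sqrt V\mathcal N\big)\Big|\le CN^{-1/2+\epsilon}.
\end{equation}
The constant does not depend on $N$, $\Phi$ or the times $t_a$.
\end{enumerate}
\end{theorem}

The two terms in \eqref{eq:V} are the variances of independent Gaussian contributions, one from the initialization and one from the data. They have the same order because the number of steps is proportional to the width. A consequence is that width and data can be divided among networks that never communicate.

\begin{corollary}\label{C:ens}
In the setting of Theorem \ref{T:CLT}, let $1\le q_n\le n^{1-\epsilon}$ for some $\epsilon>0$. Let $\hat F^n$ be the average of $q_n$ independent copies of $F^n$. Then $\sqrt{nq_n}(\hat F^n-\bar F)$ converges in distribution to $\sqrt V\mathcal N$, which is also the limit for one network of width $nq_n$.
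\end{corollary}

\begin{remark}
We do not determine whether $T^*=\infty$ in general when $R=\infty$. We also do not derive a closed stochastic equation for the Gaussian limit. Its covariance is characterized by the limits in \eqref{eq:V}.
\end{remark}

\subsection{Outline of Paper}

Section \ref{S:prelim} introduces the interpolating networks and their linearization. Section \ref{S:deriv} bounds the influence of one unit and deduces estimates on second derivatives. Different widths are compared in Section \ref{S:width}, and the randomness of the data is treated in Section \ref{S:data}. These sections concern clipped networks. Section \ref{S:clip} removes the clipping and proves Theorem \ref{T:horizon}. The remaining results are proved in Section \ref{S:main}, and Section \ref{S:concl} concludes. The appendices contain two estimates for the linearized equations and some standard inequalities.

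\section{Preliminary Calculations}\label{S:prelim}

In Sections \ref{S:prelim}--\ref{S:data} the clipping level may depend on $N$, subject to
\[
1\le R\le(\log N)^{3/4}.
\]
We write $\Lambda$ for a quantity of the form $e^{CR}$, where $C$ may change from line to line. Thus $\Lambda=N^{o(1)}$. For vectors, $|\cdot|$ is the Euclidean norm and $\norm{\cdot}_\infty$ is the maximum norm. For matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_\HS$ is the Hilbert--Schmidt norm, and $\dg A$ is the vector of diagonal entries of $A$.

\subsection{Schedules and block networks}

A \emph{schedule} is a finite deterministic list of steps $(x_k,y_k,\tau_k)$. The points $(x_k,y_k)$ lie in a fixed ball that contains the support of $\pi$ and $\mathcal X_0\times\{0\}$. The step sizes $\tau_k\ge0$ replace $\alpha/N$, and their sum $\tau$ is at most a fixed number $\bar\tau$. A step of size zero does not affect later steps. We use such steps, called \emph{probes}, to evaluate the network at test inputs.

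Fix an integer $q\ge1$, let $N=qn$, and divide $\{1,\dots,N\}$ into $q$ blocks of size $n$. Let $P_0$ be the matrix that averages over all indices, and $P_1$ the matrix that averages within each block. For $\rho\in[0,1]$ put
\[
Q=P_1-P_0,\qquad S=P_0+\rho Q.
\]
The matrix $Q$ is an orthogonal projection of rank $q-1$ that annihilates constant vectors. The matrix $S$ is symmetric and stochastic. The entries of both are at most $q/N$ in absolute value.

Let $\Gamma=(w_0,\Gamma^2,\dots,\Gamma^L,\Gamma^c)$ have independent standard normal entries, and put $(W_0^l)_{ij}=\sqrt{S_{ij}}\,\Gamma^l_{ij}$. The \emph{block network} is defined by
\begin{equation}\label{eq:block}
\begin{aligned}
c_k&=c_*(\Gamma^c)+\sum_{j<k}\tau_jr_ja_j^L,& r_k&=y_k\mathbf 1-S(c_ka_k^L),\\
h_k^1&=w_0x_k+\kappa\sum_{j<k}\tau_j(x_j\cdot x_k)\,r_j\delta_j^1,& a_k^l&=\sigma(h_k^l),\\
h_k^l&=W_0^la_k^{l-1}+\kappa\sum_{j<k}\tau_jr_j\delta_j^l\,S(a_j^{l-1}a_k^{l-1}),\quad&\delta_k^l&=\sigma'(h_k^l)z_k^l,\\
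u_k^{l-1}&=(W_0^l)^\top\delta_k^l+\kappa\sum_{j<k}\tau_ja_j^{l-1}S(r_j\delta_j^l\delta_k^l),& z_k^{l-1}&=\chi_R(u_k^{l-1}),
\end{aligned}
\end{equation}
with $z_k^L=c_k$. Equivalently, $h_k^l=W_k^la_k^{l-1}$ and $u_k^{l-1}=(W_k^l)^\top\delta_k^l$, where
\[
W_k^l=W_0^l+\kappa\sum_{j<k}\tau_j\diag(r_j\delta_j^l)\,S\diag(a_j^{l-1}).
\]
At $\rho=0$ this is the network of width $N$. At $\rho=1$ it consists of $q$ independent networks of width $n$ that follow the same schedule.

An \emph{observable} is an average $F=N^{-1}\sum_if(\cdots)$, where the arguments of $f$ are the $i$-th coordinates of a fixed number of vectors $h_k^l$, $z_k^l$ belonging to probes. We require that $f$ is smooth, and that $f$ and its derivatives up to order three are bounded by $\Lambda$ on the range of these arguments.

Constants may depend on $L,\sigma,c_*,\chi,q,\bar\tau$, the ball and the bounds on $f$. They do not depend on $N,R,\kappa,\rho$ or the schedule. In particular, they do not depend on the number of steps.

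\subsection{Localization and a priori bounds}

Let $\K=\{\max_l\norm{W_0^l}\le10\}$. In law, $W_0^l=\sqrt{1-\rho}\,W'+\sqrt\rho\,W''$, where $W'$ and $W''$ are independent and have variance profiles $P_0$ and $P_1$. The standard bound for Gaussian matrices gives $\PP(\max_l\norm{W_0^l}\ge7)\le Ce^{-N/C}$.

Let $\zeta$ be the indicator of $\{\max_l\norm{W_0^l}\le8\}$, mollified in each matrix entry at scale $1/N$. It takes values in $[0,1]$, equals one when all the norms are at most $7$, and vanishes when one of them exceeds $9$. It is invariant under permutations of the indices, and its derivatives are bounded by powers of $N$. Hence $1-\zeta$ and all derivatives of $\zeta$ are exponentially small in every $L^p$. We multiply by $\zeta$ before applying a Gaussian identity or inequality. Terms in which a derivative falls on $\zeta$ are then negligible, by H\"older's inequality.

For nonnegative random variables $Y_\beta$ and a number $B$, we write
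\begin{align*}
\sum_\beta Y_\beta\preceq B\quad&\text{if}\quad\sum_\beta\sup_\K Y_\beta\le\Lambda B,\\
\sum_\beta Y_\beta\prec B\quad&\text{if}\quad\sum_\beta\norm{\mathbf 1_\K Y_\beta}_{L^p}\le C_{p,\epsilon}N^\epsilon B\quad\text{for all }p<\infty,\ \epsilon>0.
\end{align*}
The norms are taken term by term, and the bounds are uniform in all free indices. The first relation implies the second. Both are compatible with products and nested sums. We use the same notation for a single term.

\begin{lemma}\label{L:apriori}
For every $R\in[1,\infty]$ we have $\norm{c_k}_\infty+\norm{r_k}_\infty\le C$. On $\K$,
\[
|z_k^l|+|\delta_k^l|\le C\sqrt N,\qquad \norm{\diag(\delta_k^l)S}+\norm{S(r_j\delta_j^l\delta_k^l)}_\infty+\norm{W_k^l}\le C .
\]
Outside $\K$ the same bounds hold with $C$ replaced by a polynomial in $\max_l\norm{W_0^l}$.
\end{lemma}

\begin{proof}
Since $S$ is stochastic, $\norm{r_k}_\infty\le C(1+\norm{c_k}_\infty)$. Gronwall's lemma gives the first claim, and with it the bound on $z_k^L$ and $\delta_k^L$. For any vectors $b,b'$ we have $\norm{S(bb')}_\infty\le q|b||b'|/N$ and $\norm{\diag(b)S}\le q|b|/\sqrt N$. Therefore
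\[
|z_k^{l-1}|\le|u_k^{l-1}|\le\norm{W_0^l}\,|\delta_k^l|+CN^{-1/2}\max_j|\delta_j^l|^2 .
\]
Downward induction on $l$ bounds all $z_k^l$ and $\delta_k^l$. The other bounds follow from the same two inequalities.
\end{proof}

\subsection{Linearization}

We list the vectors in \eqref{eq:block} and the intermediate results in the order in which they are computed, and call them \emph{nodes} $X_\nu\in\R^N$. There are three kinds.
\begin{itemize}
\item The \emph{input} nodes are $\Gamma^c$ and the vectors $w_0x_k$.
\item A \emph{linear} node is $X_\nu=M_\nu X_{\nu^-}$, where $\nu^-$ is an earlier node and $M_\nu$ is $S$, $W_0^l$ or $(W_0^l)^\top$.
\item A \emph{pointwise} node is $X_{\nu,i}=\varphi_\nu((X_{\beta,i})_{\beta<\nu})$. These nodes are $c_k,r_k,h_k^l,a_k^l,u_k^l,z_k^l,\delta_k^l$, the products to which $S$ is applied, and a last node $o$ with $\varphi_o=f$.
\end{itemize}
Thus $F=N^{-1}\mathbf 1\cdot X_o$. We have $\norm{z_k^l}_\infty\le CR$ and $\sum_j\tau_j\le\bar\tau$. Inspection of \eqref{eq:block} then gives, along the solution and for $s=1,2,3$,
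\begin{equation}\label{eq:phi}
\begin{gathered}
\norm{X_{\nu^-}}_\infty\preceq1,\qquad
\sum_{\beta_1,\dots,\beta_s}\norm{\partial_{\beta_1}\cdots\partial_{\beta_s}\varphi_\nu}_\infty\preceq1,\\
\norm{\partial_{\tau_j}\varphi_\nu}_\infty+\sum_\beta\norm{\partial_\beta\partial_{\tau_j}\varphi_\nu}_\infty\preceq1 .
\end{gathered}
\end{equation}
Each $\varphi_\nu$ is affine in the step sizes.

Add a source $b_\nu\in\R^N$ to the formula that defines each node. All derivatives below are evaluated at $b=0$. Let $A_{\nu\beta}$ be $\diag(\partial_\beta\varphi_\nu)$ for a pointwise node, $M_\nu\mathbf 1_{\beta=\nu^-}$ for a linear node, and zero for an input node. Define
\[
G_{\nu\beta}=\frac{\partial X_\nu}{\partial b_\beta},\qquad
\omega_\beta=N\frac{\partial F}{\partial b_\beta}=G_{o\beta}^\top\mathbf 1,\qquad
H_{\beta\gamma}=\frac{\partial\omega_\beta}{\partial b_\gamma}.
\]
The block matrix $A$ is strictly triangular, $G=(I-A)^{-1}$, and
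\begin{equation}\label{eq:H}
H_{\beta\gamma}=\sum_{\nu\text{ pointwise}}\ \sum_{\nu',\nu''}G_{\nu'\beta}^\top\diag\big(\omega_\nu\,\partial_{\nu'}\partial_{\nu''}\varphi_\nu\big)G_{\nu''\gamma}.
\end{equation}
For an index $i$, let $A^{[i]}$ be obtained from $A$ by setting the $i$-th row and column of every $M_\nu$ to zero. The pointwise coefficients are unchanged. Put $G^{[i]}=(I-A^{[i]})^{-1}$.

\begin{lemma}\label{L:res}
We have $\sum_\beta\norm{G_{\nu\beta}}\preceq1$ and $\sum_\beta\norm{G^{[i]}_{\nu\beta}}\preceq1$.
\end{lemma}

The proof is in Appendix \ref{App:lin}. It is important that the exponent in $\Lambda=e^{CR}$ is linear in $R$ at every depth.

Let $D$ denote either $N^{-1/2}\partial_{\tau_j}$ for a fixed $j$, or the derivative in $\Gamma$ along a unit vector $U$. In the second case a supremum over $U$ is understood in each norm. The matrix $DW_0^l$ is zero or has entries $\sqrt{S_{ij}}\,U^l_{ij}$. By the Cauchy--Schwarz inequality, for every vector $b$,
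\begin{equation}\label{eq:DM}
\norm{DM_\nu}_\HS\le1,\qquad|(DM_\nu)b|\le\norm b_\infty,\qquad|(DM_\nu)^\top b|\le\norm b_\infty .
\end{equation}

\begin{lemma}\label{L:first}
We have $|DX_\nu|\preceq1$, $\sum_\beta\norm{DA_{\nu\beta}}_\HS\preceq1$ and $\sum_\beta\norm{DG_{\nu\beta}}_\HS\preceq1$.
\end{lemma}

\begin{proof}
We have $DX=Gs$, where $s_\nu$ is the derivative of the formula for node $\nu$ with the earlier nodes held fixed. When nonzero, it equals $U^c$ or $U^wx_k$ for an input node, $(DM_\nu)X_{\nu^-}$ for a linear node, and $N^{-1/2}\partial_{\tau_j}\varphi_\nu$ for a pointwise node. By \eqref{eq:phi} and \eqref{eq:DM}, $|s_\nu|\preceq1$. Lemma \ref{L:res} gives the first bound. The second follows from the first, from \eqref{eq:phi} and \eqref{eq:DM}, and from $\norm{\diag b}_\HS=|b|$. The third follows from $DG=G(DA)G$.
\end{proof}

\section{Uniform Bounds on the Derivatives}\label{S:deriv}

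Lemma \ref{L:res} gives $\sum_\beta|\omega_\beta|\preceq\sqrt N$. This would allow one coordinate of $\omega$ to be as large as $\sqrt N$. The aim of this section is to exclude that possibility.

Let $M$ be one of the matrices $W_0^l$, $(W_0^l)^\top$. A change in $M_{ij}$ acts as a source at each node that uses $M$ or $M^\top$. Hence, on functions of the nodes,
\begin{equation}\label{eq:dM}
\frac{\partial}{\partial M_{ij}}=\sum_{\beta:M_\beta=M}X_{\beta^-,j}\frac{\partial}{\partial b_{\beta,i}}+\sum_{\beta:M_\beta=M^\top}X_{\beta^-,i}\frac{\partial}{\partial b_{\beta,j}} .
\end{equation}
This identity holds for all values of the sources.

\begin{lemma}\label{L:cavity}
Fix $i$. Let $Y\in\R^N$ be a function of the nodes and of $\Gamma$ that depends on the $i$-th row of $M$ only through the nodes. Suppose that $Y$ is continuously differentiable, and that $Y$ and $J_\beta=\partial Y/\partial b_\beta$ are bounded on $\K$. Then
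\[
\zeta\,(MY)_i=\xi+\zeta\sum_{\beta:M_\beta=M^\top}X_{\beta^-,i}\,(S\dg J_\beta)_i+e .
\]
Given all entries of $\Gamma$ outside that row, $\xi$ is a centered Gaussian variable of variance at most $qN^{-1}\sup_\K|Y|^2$. For every $p<\infty$,
\[
\norm e_{L^p}\le C_p\Lambda N^{-1/2}\sum_\beta\sup_\K\norm{J_\beta}+C_pN^{-2}\sup_\K|Y| .
\]
\end{lemma}

\begin{proof}
Write $M_{ij}=\sqrt{S_{ij}}\,\gamma_j$, where $\gamma$ is a standard Gaussian vector. Let $\E_\gamma$ be the expectation over $\gamma$, and put $\phi_j=\zeta\sqrt{S_{ij}}\,Y_j$. Then
\[
\zeta(MY)_i=\gamma\cdot\E_\gamma\phi+\operatorname{div}\phi+\big[\gamma\cdot(\phi-\E_\gamma\phi)-\operatorname{div}\phi\big].
\]
The first term is $\xi$. Apart from the negligible term containing a derivative of $\zeta$, formula \eqref{eq:dM} gives
\[
\frac{\partial\phi_j}{\partial\gamma_{j'}}=\zeta\sqrt{S_{ij}S_{ij'}}\Big(\sum_{\beta:M_\beta=M}X_{\beta^-,j'}(J_\beta)_{ji}+\sum_{\beta:M_\beta=M^\top}X_{\beta^-,i}(J_\beta)_{jj'}\Big).
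\]
Recall that $S_{ij}\le q/N$ and $\sum_jS_{ij}=1$. Each summand, as a matrix in $(j,j')$, therefore has Hilbert--Schmidt norm at most $\sqrt{q/N}\,\norm{X_{\beta^-}}_\infty\norm{J_\beta}$. Meyer's inequality \eqref{eq:meyer} now bounds the square bracket. The summands of the first sum have rank one, so their traces obey the same bound and can be included in $e$. The trace of the second sum is the middle term in the statement.
\end{proof}

\begin{lemma}\label{L:deloc}
We have $\sum_\beta\norm{\omega_\beta}_\infty\prec1$.
\end{lemma}

\begin{proof}
Fix $i$, and write $G'=G^{[i]}$ and $\omega'_\nu=(G'_{o\nu})^\top\mathbf 1$. The blocks of $G'$ have no entries that link $i$ to another index. Hence $|\omega'_{\nu,i}|\le\norm{G'_{o\nu}}$. Let $\mathbf e_i$ be the $i$-th basis vector and put $t_{\nu\beta}=G_{\nu^-\beta}\mathbf e_i$. The resolvent identity $G=G'+G'(A-A^{[i]})G$ gives
\[
\omega_{\beta,i}=\omega'_{\beta,i}+\sum_{\nu\text{ linear}}\Big[\omega'_{\nu,i}(M_\nu t_{\nu\beta})_i+(t_{\nu\beta})_i\big((M_\nu^\top\omega'_\nu)_i-(M_\nu)_{ii}\omega'_{\nu,i}\big)\Big].
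\]
By Lemma \ref{L:res}, the bound $\sum_\beta|\omega_{\beta,i}|\prec1$ will follow from
\begin{equation}\label{eq:goal}
\sum_{\nu\text{ linear}}|(M_\nu^\top\omega'_\nu)_i|\prec1 .
\end{equation}
We have $\sum_\nu|\omega'_\nu|\preceq\sqrt N$, which settles the terms with $M_\nu=S$.

For the other terms take $M=M_\nu^\top$ and $Y=\omega'_\nu$ in Lemma \ref{L:cavity}. This is allowed because the $i$-th row of $M$ has been deleted from $A^{[i]}$, so it enters $\omega'_\nu$ only through the pointwise coefficients. The matrix $J_{\nu\beta}=\partial\omega'_\nu/\partial b_\beta$ has the form \eqref{eq:H}, with $G'$ as the left factor and $\omega'$ in the middle. Estimating the diagonal factor in the Hilbert--Schmidt norm gives
\[
\sum_{\nu,\beta}\norm{J_{\nu\beta}}_\HS\preceq\sqrt N .
\]
Also $|(S\dg J)_i|\le qN^{-1/2}\norm J_\HS$ and $\norm J\le\norm J_\HS$. Each of the three terms in Lemma \ref{L:cavity}, summed over $\nu$, is therefore $\prec1$. This proves \eqref{eq:goal}.

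Permutations that map blocks to blocks, applied to all layers at once, preserve the law of the network. They act transitively on the indices. Thus the $L^p$ norm on $\K$ of $\norm{\omega_\beta}_\infty$ is at most $N^{1/p}$ times that of $\omega_{\beta,i}$. Since $p$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{L:second}
We have $\sum_\beta|D\omega_\beta|\prec1$ and $\sum_{\beta,\gamma}\norm{H_{\beta\gamma}}\prec1$. For derivatives in $\Gamma$ we also have $\sum_{\beta,\gamma}\norm{DH_{\beta\gamma}}_\HS\prec1$. Finally, with $\nabla$ the gradient in $\Gamma$,
\begin{equation}\label{eq:Fder}
|\partial_{\tau_j}F|+|\partial_{\tau_j}\partial_{\tau_k}F|\prec1,\qquad
|\nabla F|+|\nabla\partial_{\tau_j}F|\prec N^{-1/2},\qquad\norm{\nabla^2F}\prec N^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $D\omega_\beta=\sum_{\nu,\nu'}G_{\nu'\beta}^\top(DA_{\nu\nu'})^\top\omega_\nu$. The norm of $(DA_{\nu\nu'})^\top\omega_\nu$ is at most $\norm{DA_{\nu\nu'}}_\HS\norm{\omega_\nu}_\infty$ for a pointwise node. For a linear node it is at most $\norm{\omega_\nu}_\infty$, by \eqref{eq:DM}. Lemmas \ref{L:res}, \ref{L:first} and \ref{L:deloc} give the first bound.

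The bound on $H$ follows from \eqref{eq:H} and Lemma \ref{L:deloc}. For $DH$, apply the product rule to \eqref{eq:H}. In each term, estimate the differentiated factor in the Hilbert--Schmidt norm and the other two in the operator norm.

With $s_\nu$ as in the proof of Lemma \ref{L:first}, $N\,DF=\sum_\nu\omega_\nu\cdot s_\nu$. Hence $|DF|\prec N^{-1/2}$. If $D'$ is a second derivative of either kind, then
\[
N\,D'DF=\sum_\nu\big(D'\omega_\nu\cdot s_\nu+\omega_\nu\cdot D's_\nu\big).
\]
The vector $D's_\nu$ is zero, or $(DM_\nu)D'X_{\nu^-}$, or $N^{-1/2}\sum_\beta(\partial_\beta\partial_{\tau_j}\varphi_\nu)D'X_\beta$. In each case $|\omega_\nu\cdot D's_\nu|\le\Lambda\norm{\omega_\nu}_\infty$ on $\K$. Thus $|D'DF|\prec N^{-1}$. The two bounds on $DF$ and $D'DF$ are exactly \eqref{eq:Fder}.
\end{proof}

\section{Comparison of Different Widths}\label{S:width}

\begin{theorem}\label{T:width}
Fix $q$ and let $N=qn$. Let $F_N$ and $F_n$ be the same observable of the networks of widths $N$ and $n$, with the same schedule and the same clipping level. Uniformly over schedules,
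\[
|\E F_N-\E F_n|\prec N^{-1},\qquad|N\Var F_N-n\Var F_n|\prec N^{-1/2}.
\]
\end{theorem}

\begin{proof}
Let $F$ be the observable of the block network. At $\rho=0$ it equals $F_N$, and at $\rho=1$ it is the average of $q$ independent copies of $F_n$. Since $|F|\le\Lambda$, we may replace $F$ by $Y=\zeta F$. It suffices to prove that, for $0<\rho<1$,
\begin{equation}\label{eq:drho}
\Big|\frac d{d\rho}\E Y\Big|\prec N^{-1},\qquad\Big|\frac d{d\rho}\Var Y\Big|\prec N^{-3/2}.
\end{equation}
Write $\partial^l_{ij}$ for the derivative in $(W_0^l)_{ij}$. Write $\partial_\rho$ for the derivative through the matrix $S$ in \eqref{eq:block}, with the matrices $W_0^l$ held fixed. The variance of $(W_0^l)_{ij}$ has derivative $Q_{ij}$ in $\rho$. Gaussian integration by parts gives
\begin{equation}\label{eq:heat}
\frac d{d\rho}\E Y=\E\mathcal LY,\qquad
\frac d{d\rho}\Var Y=2\operatorname{Cov}(Y,\mathcal LY)+\E\sum_{l,i,j}Q_{ij}(\partial^l_{ij}Y)^2,
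\end{equation}
where $\mathcal L=\partial_\rho+\frac12\sum_{l,i,j}Q_{ij}(\partial_{ij}^l)^2$.

\medskip\noindent\emph{Step 1: the projection $Q$ gains a factor $\sqrt N$.}
Let $B$ be one of the vectors $X_{\beta^-}$, $\omega_\beta$, a product of two of these, $\dg G_{\nu\beta}$, or $\dg H_{\beta\gamma}$. By the permutation symmetry, $\E[\zeta B]$ is a constant vector, so $Q\E[\zeta B]=0$. Apply the Poincar\'e inequality \eqref{eq:poincare} to the $q-1$ coordinates of $\zeta QB$ in an orthonormal basis of the range of $Q$. This gives
\begin{equation}\label{eq:Qgain}
\norm{\zeta\,|QB|}_{L^p}\le C_p\norm{\,|D(\zeta B)|\,}_{L^p}.
\end{equation}
For products we use $|D(B_1B_2)|\le\norm{B_1}_\infty|DB_2|+\norm{B_2}_\infty|DB_1|$. For diagonals we use $|D\dg J|\le\norm{DJ}_\HS$. Lemmas \ref{L:first}, \ref{L:deloc} and \ref{L:second} then give $|QB|\prec1$ in every case. These bounds can be summed over the index of each factor $\omega$, over the second index of $G$, and over both indices of $H$. The bound for each term is uniform in the indices of the factors $X$.

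\medskip\noindent\emph{Step 2: first derivatives.}
Since $Q=Q^\top Q$, Step 1 gives
\[
N|\partial_\rho F|=\Big|\sum_{\nu:M_\nu=S}Q\omega_\nu\cdot QX_{\nu^-}\Big|\prec1 .
\]
Fix $l$, and write $W=W_0^l$ and $\partial_{ij}=\partial^l_{ij}$. By \eqref{eq:dM},
\begin{equation}\label{eq:dF}
N\partial_{ij}F=\sum_{\beta:M_\beta=W}\omega_{\beta,i}X_{\beta^-,j}+\sum_{\beta:M_\beta=W^\top}X_{\beta^-,i}\omega_{\beta,j}.
\end{equation}
Hence $N^2\sum_{ij}Q_{ij}(\partial_{ij}F)^2$ is a sum over $\beta,\gamma$ of terms of the two forms
\[
Q(\omega_\beta\omega_\gamma)\cdot Q(X_{\beta^-}X_{\gamma^-}),\qquad Q(\omega_\beta X_{\gamma^-})\cdot Q(X_{\beta^-}\omega_\gamma).
\]
By Step 1, this sum is $\prec1$.

\medskip\noindent\emph{Step 3: second derivatives.}
We differentiate \eqref{eq:dF} once more. Consider a summand $\omega_{\gamma,i}X_{\gamma^-,j}$ with $M_\gamma=W$. The other summands are treated by exchanging $i$ and $j$. Formula \eqref{eq:dM}, and the derivative of \eqref{eq:dF} in $b_{\gamma,i}$, give
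\begin{align*}
\partial_{ij}X_{\gamma^-,j}&=\sum_{\beta:M_\beta=W}(G_{\gamma^-\beta})_{ji}X_{\beta^-,j}+\sum_{\beta:M_\beta=W^\top}(G_{\gamma^-\beta})_{jj}X_{\beta^-,i},\\
\partial_{ij}\omega_{\gamma,i}&=\sum_{\beta:M_\beta=W}\big[(H_{\beta\gamma})_{ii}X_{\beta^-,j}+\omega_{\beta,i}(G_{\beta^-\gamma})_{ji}\big]\\
&\quad+\sum_{\beta:M_\beta=W^\top}\big[(H_{\beta\gamma})_{ji}X_{\beta^-,i}+\omega_{\beta,j}(G_{\beta^-\gamma})_{ii}\big].
\end{align*}
Thus, up to exchanging $i$ with $j$ and $\beta$ with $\gamma$, every term of $N\partial_{ij}^2F$ has one of the forms
\[
J_{ii}(B_1B_2)_j\qquad\text{or}\qquad B_{1,i}J_{ji}B_{2,j},
\]
where $(J,B_1,B_2)$ is $(H_{\beta\gamma},X_{\beta^-},X_{\gamma^-})$ or $(G_{\beta^-\gamma},\omega_\beta,X_{\gamma^-})$.

Summing a term of the first form against $Q_{ij}$ gives $Q\dg J\cdot Q(B_1B_2)$. By Step 1, the total of these terms is $\prec1$. For the second form, note that $Q_{ij}$ is constant on each of the $q^2$ pairs of blocks and is at most $q/N$ in size. Therefore
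\[
\Big|\sum_{i,j}Q_{ij}B_{1,i}J_{ji}B_{2,j}\Big|\le\frac{q^3}N\norm J\,|B_1||B_2|\le q^3\norm J\,\norm{B_1}_\infty\norm{B_2}_\infty .
\]
The total of these terms is also $\prec1$.

We have shown that $|\mathcal LY|\prec N^{-1}$ and that the last term in \eqref{eq:heat} is $\prec N^{-2}$. By \eqref{eq:Fder} and the Poincar\'e inequality, $\Var Y\prec N^{-1}$. Now \eqref{eq:drho} follows from \eqref{eq:heat} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Fluctuations Caused by the Data}\label{S:data}

We now use the random schedules of SGD. Let $F^{n,K}$ be the quantity \eqref{eq:F} for the network of width $n$ trained with step size $\alpha/K$, with the probes placed after $\floor{Kt_a}$ steps. Thus $F^N=F^{N,N}$. We only need $n,K\in\{N,qN\}$ with $q$ fixed, and we take $\bar\tau=\alpha T+1$. The same clipping level is used for all of these networks.

Since $\norm{z_k^l}_\infty\le CR$, test functions define observables. The results of this section hold for every observable. As before, we tacitly replace $F$ by $\zeta F$. The bounds \eqref{eq:Fder} hold conditionally on the samples $Z=(Z_k)$, uniformly in their values.

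Let $\Delta_k=I-\E_k$, where $\E_k$ integrates out $Z_k$. Define $\Delta_\Gamma$ in the same way. A step of size zero does not see its sample, so $\Delta_kF=\Delta_k(F-F|_{\tau_k=0})$. Hence \eqref{eq:Fder} and the Poincar\'e inequality give, for $j\ne k$,
\begin{equation}\label{eq:diff}
|\Delta_kF|\prec N^{-1},\qquad|\Delta_j\Delta_kF|\prec N^{-2},\qquad|\Delta_\Gamma\Delta_kF|\prec N^{-3/2}.
\end{equation}
From here on, the $L^p$ norms in the relation $\prec$ are taken over the whole probability space.

\begin{lemma}\label{L:mom}
We have $|F^N-\E F^N|\prec N^{-1/2}$. If $F^N=\la f,\mu_t^{l,N}-\mu_s^{l,N}\ra$ with $s<t$, then
\[
|F^N-\E F^N|\prec N^{-1/2}(t-s+N^{-1})^{1/2}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:Fder}, \eqref{eq:diff} and \eqref{eq:burk}. For the second, put $\ell=t-s+N^{-1}$. Multiply the sizes of the steps $\floor{Ns}\le k<\floor{Nt}$ by a factor that runs from $0$ to $1$. This expresses $F^N$ as an integral of $\frac\alpha N\sum_k\partial_{\tau_k}\la f,\mu_t^{l,N}\ra$, where the sum has at most $N\ell$ terms. By \eqref{eq:Fder}, $|\nabla F^N|\prec\ell N^{-1/2}$, and $|\Delta_jF^N|\prec\ell/N$ for $j<\floor{Ns}$. At most $N\ell$ further samples matter, and for them $|\Delta_jF^N|\prec1/N$. Apply \eqref{eq:burk}.
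\end{proof}

\begin{lemma}\label{L:normal}
Let $V_N=v_N+\norm{\psi_N}^2_{L^2(ds\otimes\pi)}$. For $\Phi$ as in Theorem \ref{T:CLT},
\[
|N\Var F^N-V_N|+\Big|\E\Phi\big(\sqrt N(F^N-\E F^N)\big)-\E\Phi\big(\sqrt{V_N}\mathcal N\big)\Big|\prec N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $F=F^{n,K}$. Hoeffding's orthogonal decomposition in the independent variables $\Gamma,Z_0,Z_1,\dots$ reads
\begin{equation}\label{eq:hoeff}
F-\E F=\big(\E[F\mid\Gamma]-\E F\big)+\sum_k\big(\E[F\mid Z_k]-\E F\big)+\mathcal R .
\end{equation}
The remainder collects the components that involve at least two variables. By \eqref{eq:diff},
\begin{equation}\label{eq:rem}
\E\mathcal R^2\le\sum_{j<k}\E(\Delta_j\Delta_kF)^2+\sum_k\E(\Delta_\Gamma\Delta_kF)^2\prec N^{-2}.
\end{equation}
Take $n=K=N$ and multiply \eqref{eq:hoeff} by $\sqrt N$. The first two terms are independent, with variances $v_N$ and $\norm{\psi_N}^2_{L^2}$. This proves the claim about the variance.

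By \eqref{eq:Fder} and Jensen's inequality, the first term has gradient $\prec1$ and Hessian of norm $\prec N^{-1/2}$. By \eqref{eq:second}, replacing it with a Gaussian variable of the same variance costs $\prec N^{-1/2}$. The second term is a sum of at most $NT$ independent centered variables, each $\prec N^{-1/2}$. Lindeberg's bound by the sum of third absolute moments gives the same cost. Dropping $\sqrt N\mathcal R$ also costs $\prec N^{-1/2}$.
\end{proof}

\begin{lemma}\label{L:cauchy}
For every fixed $q\ge2$,
\[
|\E F^{qN}-\E F^N|\prec N^{-1},\qquad|v_{qN}-v_N|+\norm{\psi_{qN}-\psi_N}_{L^2(ds\otimes\pi)}\prec N^{-1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: refining the steps.} We claim that
\begin{equation}\label{eq:refine}
\big|\E[F^{N,qN}\mid\Gamma]-\E[F^{N,N}\mid\Gamma]\big|\prec N^{-1}.
\end{equation}
Replace the steps of size $\alpha/N$, one at a time, by groups of $q$ steps of size $\alpha/(qN)$ with independent samples. Fix $\Gamma$ and all samples outside the current group. Let $F_0$ be the value of the observable when the group is deleted. Let $F'(x,y)$ be its derivative, at size zero, in the size of a single step with sample $(x,y)$ put in the place of the group.

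Steps of size zero may be deleted. By Taylor's formula and \eqref{eq:Fder}, both before and after the replacement the observable equals
\[
F_0+\frac\alpha N\times(\text{average of }F'\text{ over the samples in the group}),
\]
up to an error $\prec N^{-2}$. This expression has the same expectation in the two cases. There are at most $NT$ replacements, so the total error is $\prec N^{-1}$.

The resulting schedule differs from that of $F^{N,qN}$ only because of rounding. A bounded number of steps lie on the other side of a probe or are missing at the end. Deleting or inserting such a step costs $\prec N^{-1}$. This proves \eqref{eq:refine}.

\medskip\noindent\emph{Step 2: the mean and $v_N$.}
Apply Theorem \ref{T:width}, conditionally on $Z$, to $F^{qN,qN}$ and $F^{N,qN}$. Together with \eqref{eq:refine}, this proves the claim about the means. By \eqref{eq:hoeff} and \eqref{eq:rem},
\[
0\le\E\Var(F^{n,K}\mid Z)-\Var\big(\E[F^{n,K}\mid\Gamma]\big)\prec N^{-2}.
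\]
Theorem \ref{T:width} therefore gives $|v_{qN}-N\Var(\E[F^{N,qN}\mid\Gamma])|\prec N^{-1/2}$. Since $v_N\prec1$, \eqref{eq:refine} now gives $|v_{qN}-v_N|\prec N^{-1/2}$.

\medskip\noindent\emph{Step 3: the influence function.}
By \eqref{eq:Fder}, $|\psi_N|\prec1$ uniformly, and the same holds for $\psi_{qN}$. The times within $1/N$ of $T$ or of some $t_a$ therefore contribute $\prec N^{-1/2}$ to the $L^2$ norm. Fix any other time $s$.

For $0\le\vartheta\le1$, let $B_N(x,y,\vartheta)$ be the mean of $F^N$ when an extra step $(x,y,\vartheta)$ is inserted immediately before step $\floor{Ns}$. Step 1 and Theorem \ref{T:width} also apply with this extra step. It lies on the same side of every probe for $N$ and for $qN$, and the rounding of its position moves only a bounded number of ordinary steps across it. Hence $|B_{qN}-B_N|\prec N^{-1}$.

Taylor's formula and the bound on second derivatives in \eqref{eq:Fder} give
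\begin{gather*}
\Big|\psi_N(s,x,y)-\alpha\Big(\partial_\vartheta B_N(x,y,0)-\int\partial_\vartheta B_N(\cdot,\cdot,0)\,d\pi\Big)\Big|\prec N^{-1},\\
\Big|\partial_\vartheta B_N(x,y,0)-\frac{B_N(x,y,\vartheta)-B_N(x,y,0)}\vartheta\Big|\prec\vartheta .
\end{gather*}
The same bounds hold for $qN$. Taking $\vartheta=N^{-1/2}$ gives $|\psi_{qN}-\psi_N|\prec N^{-1/2}$ at $(s,x,y)$.
\end{proof}

\section{Removal of the Clipping}\label{S:clip}

This section proves Theorem \ref{T:horizon}. If $R<\infty$, the signals are bounded on each time interval and there is nothing to prove. For $R=\infty$ we need a bound on the response term in Lemma \ref{L:cavity} that does not contain $\Lambda$.

\begin{lemma}\label{L:response}
Let $q=1$. There are constants $C$ and $\lambda_0$, independent of $R$ and $\kappa$, such that on $\K$
\[
\sum_{j\le k}\frac1N\Big|\tr G_{\delta_k^l,h_j^l}\Big|\le C\big(1+\kappa\tau\sqrt{\mathcal M_k}\big),
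\qquad \mathcal M_k=\max_{j<k}\frac1N\sum_{i,l}\cosh(\lambda_0z_j^{l,i}),
\]
where $\mathcal M_0=1$ and $\tau$ is the sum of the step sizes.
\end{lemma}

The proof is in Appendix \ref{App:lin}.

\begin{proof}[Proof of Theorem \ref{T:horizon}]
Fix $T$ and put $\tau=\alpha T$. Next to the unclipped network, run the network clipped at $R_N=(\log N)^{3/4}$, with the same initialization and samples. All quantities below refer to the clipped network. The two networks agree as long as $\norm{u_k^l}_\infty\le R_N$ for all $l$.

For $k\le NT$ and $x$ in our fixed ball, let $u_k^l(x)$ and $z_k^l(x)$ be computed at $\theta_k$ with input $x$. Apply Lemma \ref{L:cavity}, conditionally on the samples, with $M=(W_0^{l+1})^\top$ and $Y=\delta_k^{l+1}(x)$. The vectors $X_{\beta^-}$ in the response term are the bounded activations $a_j^l$. A source at the node $W_0^{l+1}a_j^l$ acts as a source at $h_j^{l+1}$. By Lemmas \ref{L:apriori}, \ref{L:res} and \ref{L:response}, on $\{\zeta=1\}$,
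\begin{equation}\label{eq:star}
|z_k^{l,i}(x)|\le|u_k^{l,i}(x)|\le|\xi|+|e|+C_1\big(1+\kappa\tau\sqrt{\mathcal M_k}\big),\qquad l<L.
\end{equation}
Here $\xi$ is conditionally centered Gaussian with variance at most $C$, and $|e|\prec N^{-1/2}$. The signal $z_k^L=c_k$ is bounded.

The quantity $m_k^\lambda(x)=N^{-1}\sum_{i,l}\cosh(\lambda z_k^{l,i}(x))$ is an observable. Lemma \ref{L:mom} gives
\begin{equation}\label{eq:conc}
\PP\big(|m_k^\lambda(x)-\E m_k^\lambda(x)|>1\big)\le C_{p,\lambda}N^{-p}\qquad\text{for all }p.
\end{equation}
We claim that for $N\ge N_0(\lambda)$ and every $B$,
\begin{equation}\label{eq:imp}
\PP(\mathcal M_k\le B)\ge\tfrac12\quad\Longrightarrow\quad\sup_x\E m_k^\lambda(x)\le C_\lambda\exp\big(\lambda C_1\kappa\tau\sqrt B\big).
\end{equation}
To see this, intersect $\{\mathcal M_k\le B\}$ with the events that $\zeta=1$, that all errors $e$ in \eqref{eq:star} are at most one, and that $m_k^\lambda(x)$ is within one of its mean. The intersection has probability at least $1/4$. The integral of $m_k^\lambda(x)$ over it is at least $\frac14(\E m_k^\lambda(x)-1)$. By \eqref{eq:star}, this integral is at most a constant times $\exp(\lambda C_1\kappa\tau\sqrt B)$. This proves \eqref{eq:imp}.

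\medskip\noindent\emph{Step 1: a sufficient condition.}
Suppose that for some $B$ and all large $N$,
\begin{equation}\label{eq:half}
\PP(\mathcal M_{\floor{NT}}\le B)\ge\tfrac12 .
\end{equation}
The input $x_k$ is independent of $\theta_k$. By \eqref{eq:imp}, \eqref{eq:conc} and a union bound, for each $\lambda$ the variable $\max_km_k^\lambda(x_k)$ is bounded by a constant outside an event of probability $O(N^{-p})$. Take $\lambda=\lambda_0$ and insert this bound in \eqref{eq:star}. Gaussian tails and a second union bound give $|u_k^{l,i}(x)|\le C\sqrt{\log N}$ for all $k,l,i$ and all $x\in\mathcal X_0\cup\{x_k\}$, outside an event of probability $O(N^{-p})$.

For large $N$ this bound is smaller than $R_N$, so the two networks agree. Thus \eqref{eq:half} implies, for the unclipped network, both \eqref{eq:Tstar} and the last assertion of the theorem.

\medskip\noindent\emph{Step 2: \eqref{eq:half} holds when $T<T^*$.}
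Choose $B$ such that the variable in \eqref{eq:Tstar} with $\lambda=\lambda_0$, computed for the unclipped network, is at most $B$ with probability at least $3/4$. Restrict further to the event that $\zeta=1$ and that $|\xi|+|e|\le C\sqrt{\log N}$ in \eqref{eq:star} for all $k,l,i$ and $x=x_k$. This event has probability tending to one.

Suppose that $k$ is the first step with $\norm{u_k^l}_\infty>R_N$ for some $l$. The networks agree at all earlier steps, so $\mathcal M_k\le B$. Then \eqref{eq:star} gives a contradiction for large $N$. Hence the networks agree throughout, and \eqref{eq:half} follows.

\medskip\noindent\emph{Step 3: \eqref{eq:half} holds when $\kappa\tau$ is small.}
Put $B=C_{\lambda_0}e^{\lambda_0}+1$, and suppose that $C_1\kappa\tau\sqrt B\le1$. We show by induction on $k$ that $\sup_x\E m_k^{\lambda_0}(x)\le B-1$. If this holds at all earlier steps, then \eqref{eq:conc} and a union bound give $\PP(\mathcal M_k\le B)\ge1/2$, for all $N$ above a threshold that does not depend on $k$. Then \eqref{eq:imp} gives the claim at step $k$. In particular, \eqref{eq:half} holds.

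The constants $C_1,\lambda_0,C_{\lambda_0}$ do not depend on $\kappa$, and they depend on $T$ only through an upper bound for it. The smallness condition therefore holds for all $\kappa$ if $T$ is small, and for any given $T$ if $\kappa$ is small. By Step 1, $T^*>0$, and $T^*\to\infty$ as $\kappa\to0$.
\end{proof}

\section{Proof of the Main Result}\label{S:main}

We first check that Lemmas \ref{L:mom}--\ref{L:cauchy} hold for the network in Theorem \ref{T:CLT}. For a fixed finite $R$ this is immediate.

Let $R=\infty$ and $T<T^*$, and fix $q$. By Theorem \ref{T:horizon}, the networks of widths $N$ and $qN$ agree with their versions clipped at $(\log N)^{3/4}$, outside an event of probability $O(N^{-p})$ for every $p$. By Lemma \ref{L:apriori}, each moment of $F^N$ grows at most polynomially in $N$. Clipping thus changes $F^N$ and $F^{qN}$, in every $L^p$, by less than any power of $1/N$. The same is then true of $v_N$ and of $\psi_N$ in $L^2$. The three lemmas carry over.

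\subsection{Identification of the limit}

Apply Lemma \ref{L:dyadic} to the three estimates of Lemma \ref{L:cauchy}. We obtain limits $\bar F$, $v$ and $\psi$ such that, uniformly in the times $t_a$,
\begin{equation}\label{eq:limits}
|\E F^N-\bar F|\prec N^{-1},\qquad|v_N-v|+\norm{\psi_N-\psi}_{L^2}\prec N^{-1/2}.
\end{equation}
By Lemma \ref{L:apriori} and \eqref{eq:block}, the measures $\E\mu_t^{l,N}$ have bounded second moments. Their integrals against all test functions converge, so they converge weakly to a probability measure $\bar\mu_t^l$. Even powers of $|z|$ are test functions, so every test function is uniformly integrable along the sequence. Hence $\bar F$ is given by \eqref{eq:F}. This proves Theorem \ref{T:LLN}.

For all $V,V'\ge0$ we have $|\E\Phi(\sqrt V\mathcal N)-\E\Phi(\sqrt{V'}\mathcal N)|\le\frac12\norm{\Phi''}_\infty|V-V'|$. Lemma \ref{L:normal} and \eqref{eq:limits} now give \eqref{eq:rate}, which proves part (ii) of Theorem \ref{T:CLT}. The Cram\'er--Wold theorem gives the convergence of the finite-dimensional distributions in part (i).

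\begin{remark}
For $R<\infty$ the limit in the width commutes with the limit in the step size. Indeed, Theorem \ref{T:width} and Lemma \ref{L:dyadic}, applied to a fixed schedule, give
\[
\Big|\E F^{K,K}-\lim_{n\to\infty}\E F^{n,K}\Big|\le CK^{-1+\epsilon}.
\]
The inner limit concerns a fixed number of steps, which is the setting of \cite{YH}. Thus $\bar\mu$ is also the small-step limit of those discrete-time limits.
\end{remark}

\subsection{Relative compactness}

Fix $f$ and $l$. Put
\[
\Xi_t^N=\sqrt N\Big(\la f,\mu_t^{l,N}\ra-\E\la f,\mu_t^{l,N}\ra\Big).
\]
By Theorem \ref{T:LLN}, this differs from $\la f,\eta_t^{l,N}\ra$ by $o(1)$, uniformly in $t$. Lemma \ref{L:mom} bounds the increments of $\Xi^N$ with a loss of $N^\epsilon$. We remove that loss by using \eqref{eq:rate}.

Let $0<t-s\le1$, and let $V(s,t)$ be the limiting variance of $\Xi_t^N-\Xi_s^N$. Lemma \ref{L:mom} and \eqref{eq:rate} give $V(s,t)\le C_\epsilon N^\epsilon(t-s+N^{-1/2})$ for every large $N$. Choosing $N$ of order $(t-s)^{-2}$ yields
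\[
V(s,t)\le C(t-s)^{3/4}.
\]
Now apply \eqref{eq:rate} to the function $x^4$, smoothly cut off at $|x|=N^\epsilon$ with $\epsilon$ small. The tails are negligible by Lemma \ref{L:mom}. We obtain
\begin{equation}\label{eq:four}
\E|\Xi_t^N-\Xi_s^N|^4\le C(t-s)^{3/2}+CN^{-1/3}.
\end{equation}
If $t-s\ge N^{-1/5}$, the right side of \eqref{eq:four} is at most $C(t-s)^{3/2}$. If $N^{-1}\le t-s\le N^{-1/5}$, Lemma \ref{L:mom} bounds the left side by $CN^{1/10}(t-s)^2\le C(t-s)^{3/2}$.

By Kolmogorov's criterion, the linear interpolations of $\Xi^N$ between the times $k/N$ are relatively compact in law in $C([0,T])$. Their distance from $\Xi^N$ is at most the largest jump of $\Xi^N$, whose fourth moment is at most $CN\cdot N^{-3/2}$. Together with the convergence of the finite-dimensional distributions, this proves part (i) of Theorem \ref{T:CLT}. \qed

\begin{proof}[Proof of Corollary \ref{C:ens}]
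By Theorem \ref{T:LLN}, $\sqrt{nq_n}\,|\E F^n-\bar F|\to0$. The centered variables $\sqrt n(F^n-\E F^n)$ converge to $\sqrt V\mathcal N$ in law and in second moment. They therefore converge in the quadratic Wasserstein distance. Coupling each copy separately shows that this distance does not increase when we form a normalized sum of independent centered copies.
\end{proof}

\section{Conclusion}\label{S:concl}

We have shown that a deep feature-learning network of width $N$, trained for order $N$ steps, equals its infinite-width limit plus a Gaussian correction of size $N^{-1/2}$, and that its bias is of smaller order. The proof rests on a comparison between a wide network and an ensemble of narrower ones that is uniform in the number of steps. With clipped backpropagation the result holds at all times. For ordinary backpropagation it can fail only after the backpropagated signals develop heavy tails. Whether this happens in finite time is not settled here.

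\appendix

\section{Proofs of Lemmas \ref{L:res} and \ref{L:response}}\label{App:lin}

Call the nodes $c_k$, $h_k^l$, $\delta_k^l$ \emph{principal}. Write $\dot X_\nu$ for the row of blocks $(G_{\nu\beta})_\beta$. Differentiating \eqref{eq:block} and eliminating the other nodes gives
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot c_k&=s+\sum_{j<k}\tau_j\,\mathcal O(\dot c_j,\dot h_j),\\
\dot h_k^l&=s+\mathcal O(\dot h_k^{l-1})+\kappa\sum_{j<k}\tau_j\,\mathcal O(\dot c_j,\dot h_j,\dot\delta_j),\\
\dot\delta_k^l&=s+\diag\big(\sigma''(h_k^l)z_k^l\big)\dot h_k^l+\mathcal O(\dot\delta_k^{l+1})+\kappa\sum_{j<k}\tau_j\,\mathcal O(\dot c_j,\dot h_j,\dot\delta_j).
\end{aligned}
\end{equation}
Here $\dot h_k^0=0$ and $\dot\delta_k^{L+1}=\dot c_k$, and $s$ stands for a forcing term. The symbol $\mathcal O$ denotes a sum of boundedly many terms. Each term is one of the arguments, from any layer if none is specified, multiplied on the left by a matrix of norm at most $C$ on $\K$. The constant does not depend on $R$.

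To check this, note that apart from forcing terms,
\[
\dot r_j=-S\big(\diag(a_j^L)\dot c_j+\diag(c_j\sigma'(h_j^L))\dot h_j^L\big),
\]
which begins with $S$. The terms of the current step combine into $W_k^l$ or its transpose. In all the other terms, every undifferentiated factor $\delta$ either stands next to a matrix $S$ or occurs inside the bounded vector $S(r_j\delta_j^l\delta_k^l)$. The coefficient matrices are thus products of bounded diagonal matrices and of $S$, $\diag(\delta)S$, $S\diag(\delta)$, $W_k^l$ and $(W_k^l)^\top$. All of these are bounded by Lemma \ref{L:apriori}.

If only principal columns $\beta$ are kept, then $s$ is the identity in the column of the node itself and zero elsewhere. If all columns are kept, then $\sum_\beta\norm{s_\beta}\preceq1$ by \eqref{eq:phi}, since every other node is obtained from principal and input nodes by a chain of boundedly many operations.

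\begin{proof}[Proof of Lemma \ref{L:res}]
Measure rows in the norm $\sum_\beta\sup_\K\norm{\cdot}$. Let $E_k$ be the largest norm of a principal row at step $k$, and let $\bar s$ bound the norms of the forcing terms. Suppose that the explicit diagonal coefficient in \eqref{eq:lin} has norm at most $Cm$.

Solve for $\dot h_k^l$ upwards in $l$, and then for $\dot\delta_k^l$ downwards. Within one step, each resulting term contains the diagonal coefficient at most once. Hence
\[
E_k\le C(1+m)\Big(\bar s+\sum_{j<k}\tau_jE_j\Big).
\]
Gronwall's lemma gives
\begin{equation}\label{eq:gron}
E_k\le\bar s\,e^{C_2(1+m)} .
\end{equation}
Taking $m=CR$ proves the bound for principal rows. The other rows follow from \eqref{eq:phi}.

For $G^{[i]}$, each $M_\nu$ is replaced by $\Pi M_\nu\Pi$, where $\Pi$ is the projection that removes coordinate $i$. This projection has norm at most one and commutes with diagonal matrices. All coefficient bounds are preserved, and the same proof applies.
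\end{proof}

\begin{proof}[Proof of Lemma \ref{L:response}]
Fix a point of $\K$ and keep only principal rows and columns. For an integer $m\ge0$, let $G^{(m)}$ solve \eqref{eq:lin} with $z_j^l$ replaced by $z_j^l\mathbf 1_{|z_j^l|\le m}$ in the explicit diagonal coefficient. Then $G^{(m)}=G$ for large $m$. By \eqref{eq:gron}, $\sum_\beta\norm{G^{(m)}_{\nu\beta}}\le e^{C_2(1+m)}$. The resolvent identity gives
\[
G^{(m+1)}_{\nu\beta}-G^{(m)}_{\nu\beta}=\sum_{j,l}G^{(m+1)}_{\nu,\delta_j^l}\diag\big(\sigma''(h_j^l)z_j^l\mathbf 1_{m<|z_j^l|\le m+1}\big)G^{(m)}_{h_j^l,\beta}.
\]
If $\nu$ belongs to a step before $k$, then only steps $j<k$ contribute. For these, at most $2N\mathcal M_ke^{-\lambda_0m}$ coordinates of $z_j^l$ exceed $m$ in size. Estimate the middle factor in the Hilbert--Schmidt norm and take $\lambda_0=4C_2+2$. Summing over $m$ gives
\begin{equation}\label{eq:past}
\sum_\beta\norm{G_{\nu\beta}}_\HS\le C\sqrt N+C\sqrt{N\mathcal M_k}\sum_{m\ge0}(m+1)e^{-m}\le C\sqrt{N\mathcal M_k}.
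\end{equation}

Now measure rows in the norm $\sum_\beta\norm{\cdot}_\HS$. In the first two equations of \eqref{eq:lin}, bound the terms that carry the factor $\kappa$ by \eqref{eq:past}, and apply Gronwall's lemma to the others. This shows that $\dot c_k$ and $\dot h_k^l$ have norm at most $C\sqrt N(1+\kappa\tau\sqrt{\mathcal M_k})$.

In the third equation use the trace norm $\norm{\cdot}_1$. For every $N\times N$ matrix $J$ we have $\norm J_1\le\sqrt N\norm J_\HS$, and by Lemma \ref{L:apriori},
\[
\norm{\diag(\sigma''(h_k^l)z_k^l)J}_1\le C|z_k^l|\,\norm J_\HS\le C\sqrt N\norm J_\HS .
\]
Downward induction on $l$ gives $\sum_\beta\norm{G_{\delta_k^l,\beta}}_1\le CN(1+\kappa\tau\sqrt{\mathcal M_k})$. This implies the lemma.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}
Let $\gamma$ be a standard Gaussian vector of any finite dimension, and let $2\le p<\infty$. Let $Y(\gamma)$ be a function and $\phi(\gamma)$ a vector field. Assume that the derivatives appearing below are continuous and bounded. With constants that depend only on $p$,
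\begin{gather}
\norm{Y-\E Y}_{L^p}\le C_p\norm{\,|\nabla Y|\,}_{L^p},\label{eq:poincare}\\
\norm{\gamma\cdot(\phi-\E\phi)-\operatorname{div}\phi}_{L^p}\le C_p\norm{\,\norm{\nabla\phi}_\HS}_{L^p},\label{eq:meyer}\\
\big|\E\Phi(Y-\E Y)-\E\Phi(\sqrt{\Var Y}\,\mathcal N)\big|\le\norm{\Phi''}_\infty\norm{\,\norm{\nabla^2Y}\,}_{L^4}\norm{\,|\nabla Y|\,}_{L^4}.\label{eq:second}
\end{gather}
If $Y$ also depends on finitely many independent variables $Z_k$, independent of $\gamma$, then
\begin{equation}\label{eq:burk}
\norm{Y-\E Y}_{L^p}\le C_p\norm{\,|\nabla Y|\,}_{L^p}+C_p\Big(\sum_k\norm{\Delta_kY}_{L^p}^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:poincare} is the Maurey--Pisier inequality \cite{Pisier}. Inequality \eqref{eq:meyer} is Meyer's bound for the divergence \cite[Proposition 1.5.8]{Nualart}, applied to $\phi-\E\phi$. Inequality \eqref{eq:burk} follows from \eqref{eq:poincare} and from Burkholder's inequality for the Doob martingale of $\E[Y\mid Z]$.

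We recall the argument of \cite{Ch,NPR} for \eqref{eq:second}. Assume that $\E Y=0$, let $\gamma'$ be an independent copy of $\gamma$, and put
\[
\Theta=\int_0^1\nabla Y(\gamma)\cdot\E_{\gamma'}\nabla Y\big(s\gamma+\sqrt{1-s^2}\,\gamma'\big)\,ds .
\]
Gaussian integration by parts gives $\E[Yg(Y)]=\E[\Theta g'(Y)]$ for functions $g$ with bounded continuous derivative. In particular $\E\Theta=\Var Y$. With $Y_t=\sqrt t\,Y+\sqrt{(1-t)\Var Y}\,\mathcal N$ and $\mathcal N$ independent of $\gamma$,
\[
\frac d{dt}\E\Phi(Y_t)=\frac12\E\big[(\Theta-\E\Theta)\Phi''(Y_t)\big].
\]
By the Poincar\'e inequality, the standard deviation of $\Theta$ is at most twice the product of the two $L^4$ norms in \eqref{eq:second}. Integrate over $t\in[0,1]$.
\end{proof}

\begin{lemma}\label{L:dyadic}
Let $(x_N)$ be a sequence in a Banach space and let $a>0$. Suppose that for every $q\ge2$ there is a constant $C_q$ with $\norm{x_{qN}-x_N}\le C_qN^{-a}$ for all $N$. Then $x_N$ converges to a limit $x$, and $\norm{x_N-x}\le C_2N^{-a}/(1-2^{-a})$.
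\end{lemma}

\begin{proof}
By the case $q=2$, the sequence $x_{2^jN}$ converges as $j\to\infty$ to a point $x(N)$ within the stated distance of $x_N$. Now fix $N\ge2$ and use the case $q=N$. It gives $\norm{x_{N2^j}-x_{2^j}}\le C_N2^{-ja}\to0$. Hence $x(N)=x(1)$ for all $N$.
\end{proof}

\end{document}
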